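# DIMENSION REDUCTION WITHOUT A COVERAGE CONDITION FOR GAUSSIAN FUNCTIONAL DATA WITH MOVING INDICES

Claude

*Autonomous unpublished manuscript*

We study function-on-function regression in which the response at each time $t$ depends on a Gaussian predictor through exactly $d$ linear indices that vary continuously with $t$. The unknown link is assumed to have a mean-square continuous weak derivative. No smoothness is needed for a single index with a time-independent link and conditionally independent responses. We prove that second-order weak conditional moments, with features that include pairs of response values, miss at most $d$ directions of the central subspace, which is typically infinite dimensional. They miss none if the regression is stationary with an ergodic predictor, or if, in the single-index case above, the index is not constant. From $d+1$ nearby response times with linearly independent indices, a spectral estimator recovers the index spaces with mean squared error $O(p/n)$ plus truncation error. Here $p$ is the number of predictor coordinates, and the constant depends on the link, the noise and the index correlations, but not on $p$. For a single index with an even link, we find how the sample size exponent changes as the serial correlation vanishes, with a matching lower bound for low-degree polynomial tests.

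*MSC 2020 subject classifications:* Primary 62R10, 62B05; secondary 62G08, 93E12.

*Keywords and phrases:* Coverage condition, Function-on-function regression, Generative exponent, Weak conditional moment, Wiener system.

## 1. Introduction

Inverse regression methods are unbiased under conditions on the predictor. To be exhaustive, they have also needed a condition on the unknown link. This paper shows that a functional response can make the second condition unnecessary.

Classical sufficient dimension reduction seeks the smallest subspace $\mathrm{span}(\beta)$ of $\mathbb R^p$ such that
$$Y\perp\!\!\!\perp X\mid\beta^TX.\tag{1.1}$$
Sliced Inverse Regression (Li [18]), the Sliced Average Variance Estimator (SAVE, Cook and Weisberg [5]) and Directional Regression (Li and Wang [17]) use the first two moments of $X$ given $Y$. A *coverage condition* postulates that these moments detect every relevant direction.

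The condition reflects a real obstacle. For a Gaussian predictor and one index, let $k$ be the lowest order of a nonconstant inverse moment, called the generative exponent. It can be arbitrarily large. Damian et al. [8] showed that about $\max(p,p^{k/2})$ observations suffice in polynomial time, and that low-degree polynomials need about $p^{k/2}$. Damian, Lee and Bruna [7] extended this to several indices.

Ferré and Yao [11] and Hsing and Ren [13] carried inverse regression over to functional predictors. Chen et al. [3] obtained its minimax rate under a coverage condition. Li and Song [16] allowed the response to be a function too, and replaced conditional moments by weak conditional moments, which are projections on a space of features of the response. They proved that their Weak Average Variance Estimator (WAVE) and Weak Directional Regression (WDR) are unbiased, but did not address exhaustiveness.

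In [16], the same indices drive the whole response curve. We let them move, as in
$$Y_t=F(t,Z_t,\epsilon),\qquad Z_t=\big(\langle\beta_1(t),X\rangle,\ldots,\langle\beta_d(t),X\rangle\big)^T.\tag{1.2}$$
This includes concurrent models and historical models. It also includes Wiener systems, in which time-invariant linear filters are followed by an unknown static nonlinearity.

The idea is as follows. Take the covariance between a product of responses at times $s,t$ and a product of two linear functionals of $X$. Choose one functional orthogonal to $Z_s$ and the other orthogonal to $Z_t$. Gaussian integration by parts then puts exactly one derivative on each response. For nearby times the result is almost the second moment of the gradient of the link, which is positive definite whatever the generative exponent.

We draw three conclusions, for Gaussian predictors and under Assumptions 1 to 3 below.

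First, the subspace found by WAVE or WDR, together with the indices at any one time, spans the whole central subspace. The two methods are exhaustive for stationary regressions with an ergodic predictor. They are also exhaustive for a nonconstant single index with a time-independent link and conditionally independent responses.

Second, $d+1$ nearby response times with linearly independent indices suffice to estimate those indices in polynomial time from $O(p)$ curves. The constant depends on the joint law of the indices and responses, but the exponent of $p$ does not.

Third, consider a concurrent single-index model with an even link, observed at a fixed number of times with serial correlation $\rho>0$. The sample size $\min\{p^{k/2},\,p\rho^{-2(k-1)}\}$ is sufficient, and low-degree polynomial tests cannot improve its exponent.

Several ingredients have precedents. The integration by parts is Price's theorem [21]. Identifying filters from low-order moments of a Gaussian input goes back at least to Brillinger [1]. Stimulus covariances conditional on spike patterns were used by de Ruyter van Steveninck and Bialek [9], and Paninski [20] gave conditions on the link for the consistency of spike-triggered methods.

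The closest idea is that of Bshouty et al. [2], who used consecutive points of a random walk to learn Boolean functions. Queries (Diakonikolas et al. [10]) and random shifts of the design (Cornacchia, Mikulincer and Mossel [6]) also make hard links easier. In our setting the predictor may be white noise, with all correlation supplied by the unknown indices. Methods based on the full conditional distribution [12, 23] avoid coverage conditions in another way, but have no comparable computational guarantee.

Section 2 sets up the model, and Section 3 introduces the moments of pairs. Section 4 gives the exhaustiveness theorems. Sections 5 and 6 present the estimator and its convergence rate. Section 7 treats the optimal exponent for a single index. All proofs are in the Supplementary Material that follows the references.

## 2. Moving indices and the central subspace

Let $X$ be a centered Gaussian process. It may be vector valued, Hilbert space valued, or a white noise. As in [13], we work in the closed linear span $\mathcal H$ of its linear functionals, with inner product $\langle u,u'\rangle=E(uu')$. A closed subspace $\mathcal S\subseteq\mathcal H$ is *sufficient* for a response if that response is independent of $X$ given the variables in $\mathcal S$.

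Let $J$ be an interval. The response is $Y=(Y_t)_{t\in J}$, where $Y_t$ takes values in a standard Borel space.

**Assumption 1.** For each $t$, the vector $Z_t$ consists of $d$ orthonormal members of $\mathcal H$, with span $S_t$, and $t\mapsto Z_t$ is mean-square continuous. There is a random element $\epsilon$, independent of $X$, such that given $(X,\epsilon)$ the $Y_t$ at distinct times are independent with laws $K_t(\cdot\mid Z_t,\epsilon)$. For every $t$, no proper subspace of $S_t$ is sufficient for $Y_t$.

Point masses $K_t$ give (1.2), with arbitrary serial dependence in the noise. General $K_t$ also allow binary or count observations. The last sentence of the assumption says that $Y_t$ has structural dimension $d$.

Define $T_t:\mathcal H\to\mathbb R^d$ by $T_tu=E(Z_tu)$. Then $T_t^*v=v^TZ_t$. Write $R(s,t)=T_sT_t^*=E(Z_sZ_t^T)$.

**Proposition 1.** *Under Assumption 1, the closed span $\mathcal S_{Y|X}$ of the spaces $S_t$ is the smallest subspace sufficient for $Y$.*

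Fix a measurable positive definite kernel $\kappa$ on the range of $Y_t$, with $\kappa(y,y)\le1$ and a separable reproducing kernel Hilbert space $\mathcal K$. We take $\kappa$ to be characteristic, meaning that distinct distributions have distinct mean embeddings. Let
$$g_t(z,e)=\int\kappa(\cdot,y)\,K_t(dy\mid z,e)\in\mathcal K .$$

**Assumption 2.** One of the following holds.

(a) Each $g_t$ is weakly differentiable in $z$, and $\nabla g_t(Z_t,\epsilon)$ is square integrable and mean-square continuous in $t$.

(b) $d=1$, and $K_t(\cdot\mid z,e)=K(\cdot\mid z)$ depends on neither $t$ nor $e$.

For (1.2) with a Euclidean response and a Gaussian kernel, (a) holds if $Y_t$ is continuous in probability and $\nabla_zF(t,Z_t,\epsilon)$ is mean-square continuous. Case (b) allows every measurable link.

In case (b), expand $g=\sum_m c_mh_m$ in orthonormal Hermite polynomials, with $c_m\in\mathcal K$. Since $\kappa$ is characteristic, for $m\ge1$ we have $c_m=0$ exactly when $E[h_m(Z_t)\mid Y_t]=0$. Thus the generative exponent is
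$$k=\min\{m\ge1:c_m\ne0\}.$$

## 3. Weak conditional moments of pairs

Let $\mathcal M_Y$ be a linear space of square-integrable functions of $Y$, and let $\Pi$ be the $L_2$-projection on its closure. The linear functionals of the weak conditional moments of $X$ and $X\otimes X$ in [16] have the form $\Pi u$ and $\Pi(uu')$. We work directly with these projections, which always exist.

**Assumption 3.** The closure of $\mathcal M_Y$ contains $1$, all $f(Y_t)$ with $f\in\mathcal K$, and all $\kappa(Y_s,Y_t)$.

This holds when $\mathcal M_Y$ is dense, in which case WAVE and WDR become SAVE and Directional Regression. With $\tilde Y$ an independent copy of $Y$, the two methods are based on the random bilinear forms
$$\langle u,u'\rangle-\Pi(uu')+\Pi u\,\Pi u',\tag{3.1}$$
$$2\langle u,u'\rangle-\Pi(uu')(Y)-\Pi(uu')(\tilde Y)+\Pi u(Y)\,\Pi u'(\tilde Y)+\Pi u(\tilde Y)\,\Pi u'(Y).\tag{3.2}$$
Call $u$ *invisible* to a method if its form vanishes almost surely for every $u'$. At the population level, the method recovers the orthogonal complement of its invisible directions.

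For $s\ne t$, define the self-adjoint *pair moment* $M_{s,t}$ on $\mathcal H$ by
$$\langle u',M_{s,t}u\rangle=\mathrm{cov}\{\kappa(Y_s,Y_t),\,uu'\}.$$
It has norm at most $\sqrt2$ and range in $S_s+S_t$.

**Proposition 2.** *Under Assumptions 1 and 3, WAVE and WDR recover the same closed subspace $\mathcal V$, and $\mathrm{ran}(M_{s,t})\subseteq\mathcal V\subseteq\mathcal S_{Y|X}$ for all $s\ne t$.*

Under Assumption 2(a), let $B(s,t)$ be the $d\times d$ matrix with entries
$$B(s,t)_{ij}=E\langle\partial_ig_s(Z_s,\epsilon),\,\partial_jg_t(Z_t,\epsilon)\rangle_{\mathcal K}.$$
Under Assumption 2(b), when $\rho=R(s,t)\in(-1,1)$, let $B(s,t)$ be
$$B(\rho)=\sum_{m\ge1}m\|c_m\|^2\rho^{m-1}.\tag{3.3}$$

**Lemma 1.** *Under Assumptions 1 and 2, if $s\ne t$, $B(s,t)$ is defined, $u\perp S_s$ and $u'\perp S_t$, then*
$$\langle u',M_{s,t}u\rangle=(T_su')^TB(s,t)\,T_tu .$$

**Definition 1.** An ordered pair $(s,t)$ of distinct times is *linked* if $Z_s=Z_t$, or if $B(s,t)$ is defined and $v^TR(s,t)^TB(s,t)v>0$ for all $v\ne0$.

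The following continuation property drives all of our positive results.

**Lemma 2.** *Under Assumptions 1 and 2, every point of $J$ has a neighborhood in which all pairs are linked. If $(s,t)$ is linked, then*
$$M_{s,t}u=0\ \text{ and }\ T_su=0\quad\Longrightarrow\quad T_tu=0 .$$

## 4. Exhaustiveness of WAVE and WDR

The first theorem allows the indices, the link and the noise to vary with time.

**Theorem 1.** *Under Assumptions 1 to 3,*
$$\mathcal V+S_t=\mathcal S_{Y|X}\qquad\text{for every }t\in J.$$
*In particular, $\mathcal V$ has codimension at most $d$ in $\mathcal S_{Y|X}$.*

Thus coverage at a single time implies coverage of the entire central subspace. In two settings even that is unnecessary.

**Theorem 2.** *Under Assumptions 1 to 3, we have $\mathcal V=\mathcal S_{Y|X}$ in each of the following cases:*

1. *$J=\mathbb R$, the pair $(X,Y)$ is jointly stationary, and $X$ is ergodic;*
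2. *Assumption 2(b) holds and $t\mapsto Z_t$ is not constant.*

Two examples show where these conclusions stop.

Movement is necessary in case 2. Given $l\ge3$, Lyapunov's convexity theorem provides a set $A\subset\mathbb R$ of Gaussian measure $1/2$ whose indicator is orthogonal to $h_1,\ldots,h_{l-1}$. Let $Y_t=1_A(Z_t)$. If $Z_t$ is constant in $t$, all inverse moments of order less than $l$ are constant, and $\mathcal V=\{0\}$. If $Z_t$ moves at all, $\mathcal V$ is the whole central subspace.

Finiteness of $d$ is necessary in case 1. Let $X$ consist of the increments of two independent Brownian motions $W^1,W^2$, and put
$$Y_t=\int_{t-1}^t\mathrm{sign}\big(|W^2_s-W^2_{s-1}|-1\big)\,dW^1_s .$$
Then $Y$ is independent of $W^2$, and $(Y,W^1)$ is unchanged when $W^2$ changes sign. Hence every linear functional of $W^2$ is invisible. Yet $Y$ is a function of $X$ and not of $W^1$ alone.

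We do not know whether, in the nonstationary multi-index case, a dense feature space can miss a direction when $\bigcap_tS_t=\{0\}$. The estimator below does not depend on the answer.

## 5. A spectral estimator

Let $\xi=(\xi_1,\ldots,\xi_p)^T$ be linearly independent members of $\mathcal H$, such as basis coefficients of $X$ or its values on a grid. Their covariance matrix is unknown. Suppose $d$ is known, let $\mathcal T$ be a set of $d+1$ times, and put $r=d(d+1)$.

We observe $3n$ independent copies of $(\xi,(Y_t)_{t\in\mathcal T})$, with $n\ge p\ge r$, and split them into three equal parts. Let $\hat\Sigma$ be the second moment matrix of $\xi$ in the first part. Standardize every observation as $x=\hat\Sigma^{-1/2}\xi$.

For a $p\times r$ matrix $Q$ with orthonormal columns, put $\delta_{jl}=QQ^T(x_j-x_l)$ and
$$\hat\Lambda_t(Q)=\frac1{n^2}\sum_{j,l}\kappa(Y_{jt},Y_{lt})\,e^{-|\delta_{jl}|^2/2}\big\{(x_j+\delta_{jl})(x_l-\delta_{jl})^T+QQ^T\big\},\tag{5.1}$$
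where $j,l$ run over one part of the sample. This is the Gram matrix of a first-order weak moment with features of $(Y_t,Q^Tx)$, corrected by Stein's identity as in kernel goodness-of-fit tests [19]. Conditioning on directions already found is an idea used in [4, 7].

1. From the first part, compute $\hat M_{s,t}=n^{-1}\sum_j\kappa(Y_{js},Y_{jt})(x_jx_j^T-I)$. Let $Q_1$ hold the leading $r$ eigenvectors of $\sum_{s<t}\hat M_{s,t}^2$.
2. From the second part, compute the leading $d$ eigenvectors of $\hat\Lambda_t(Q_1)$ for each $t\in\mathcal T$. Let $Q_2$ be an orthonormal basis of an $r$-dimensional space containing all of them.
3. From the third part, compute the leading $d$ eigenvectors $b_1,\ldots,b_d$ of $\hat\Lambda_t(Q_2)$. Let $\hat S_t\subset\mathcal H$ be the span of the linear functionals $b_i^T\hat\Sigma^{-1/2}\xi$.

The number of operations is polynomial in $n$ and $p$, and the link is not used.

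## 6. Convergence rate

For subspaces of equal dimension, let $\Delta(S,S')=\|P_S-P_{S'}\|$, the sine of their largest principal angle. Let $P$ be the projection of $\mathcal H$ on the span of $\xi$. The truncation error is
$$\eta=\max_{t\in\mathcal T}\|(I-P)T_t^*\|.$$

**Assumption 4.** All pairs in $\mathcal T$ are linked, and the spaces $S_t$, $t\in\mathcal T$, are linearly independent.

By Lemma 2, the first part holds when the times are close enough. The second part concerns only the indices, and causality usually supplies it. Let $\mathcal H_t$ be the closed linear span of the predictor up to time $t$.

**Proposition 3.** *Suppose $S_t\subseteq\mathcal H_t$ for all $t$.*

1. *If $S_t\cap\mathcal H_s=\{0\}$ for $s<t$, the spaces $S_t$ at any distinct times are linearly independent.*
2. *Suppose $X$ is stationary, $\bigcap_t\mathcal H_t=\{0\}$, and $Z_t$ is the time shift of $Z_0$. Then the spaces $S_t$ at distinct times are linearly independent whenever the time differences avoid a fixed set of at most $d^2$ numbers.*

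Part 1 covers the historical indices $\int_0^t\beta_i(s,t)X(s)\,ds$ of a Brownian motion, provided the functions $\beta_i(\cdot,t)$ are linearly independent on every interval ending at $t$. Part 2 covers every causal filter bank driven by white noise.

**Theorem 3.** *Under Assumptions 1, 2 and 4, for all $n\ge p\ge r$,*
$$\max_{t\in\mathcal T}E\,\Delta(\hat S_t,S_t)^2\le C\Big(\frac pn+\eta^2\Big).$$
*The constant $C$ depends only on $\kappa$ and the joint law of $(Z_t,Y_t)_{t\in\mathcal T}$.*

The order $p/n$ is that of Gaussian linear regression, which the model contains. If $\eta=O(p^{-a})$, the choice $p\asymp n^{1/(2a+1)}$ gives the rate $n^{-2a/(2a+1)}$. These bounds hold even when each $Y_t$, taken alone, has an arbitrarily large generative exponent.

For a Wiener system driven by white noise, $S_0$ determines the impulse response up to a nonsingular $d\times d$ factor. It therefore determines the minimal state-space realization when a finite one exists.

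## 7. Optimal exponent for a single index

For one index, the required sample size can be made explicit.

**Theorem 4.** *Suppose Assumptions 1 and 2(b) hold, $\mathcal T=\{s,t\}$ and $\eta=0$. Suppose $\rho=R(s,t)$ satisfies $|\rho|\le\rho_0<1$ and $B(\rho)\ne0$. If $n\ge C_0\,p/B(\rho)^2$, then*
$$E\,\Delta(\hat S_t,S_t)^2\le C\Big\{\frac pn+e^{-c_0nB(\rho)^2}\Big\}.$$
*Here $C_0,c_0>0$ depend only on $\rho_0$, and $C$ depends only on $\rho_0$, $K$ and $\kappa$.*

For $\rho>0$, (3.3) gives
$$B(\rho)\ge\rho^{-1}\{E\kappa(Y_s,Y_t)-E\kappa(Y_s,\tilde Y_t)\},\qquad B(\rho)\ge k\|c_k\|^2\rho^{k-1}.$$
By the first inequality, the threshold is controlled, uniformly over links, by an autocovariance of the response alone. By the second, it is $O(p\rho^{-2(k-1)})$ for a fixed link.

To examine this power of $\rho$, consider the concurrent model $Z_t=\beta^TX(t)$ under Assumption 2(b). Let $X(t)\in\mathbb R^q$ have independent, identically distributed coordinate processes of unit variance. Observe the response at $m$ times, and let $\rho$ be the largest absolute correlation between two of them.

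Under $P_1$, draw $\beta$ uniformly from the unit sphere and then draw $n$ independent observations. Under $P_0$, keep the marginal laws but make predictors and responses independent. We use the low-degree framework described in [15].

**Theorem 5.** *Suppose $K(\cdot\mid z)=K(\cdot\mid-z)$, with generative exponent $k$. Let $\rho\le1/(16m)$ and $D\le q/(4m^2)$. Let $f$ be a polynomial of degree at most $D$ in the predictors, whose coefficients are square-integrable functions of the responses. Then*
$$(E_1f-E_0f)^2\le\mathrm{var}_0(f)\Big[\exp\Big\{Cn\Big(\rho^{2k-2}\frac Dq+\Big(\frac Dq\Big)^{k/2}\Big)\Big\}-1\Big],$$
*where $C$ depends only on $m$ and $k$.*

Every even $k$ occurs. For example, take a binary response with success probability $1/2+c\,b^{(k)}(z)/\varphi(z)$, where $b$ is an even, smooth, compactly supported bump, $\varphi$ is the normal density, and $c>0$ is small.

**Corollary 1.** *In the setting of Theorem 5, fix the link and $m$. Suppose $\rho=q^{-\alpha}$, with $\alpha>0$, is attained by a positive correlation. Let $n\asymp q^{\theta}$ and*
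$$\theta^*=\min\{k/2,\ 1+2\alpha(k-1)\}.$$
*If $\theta>\theta^*$, then $\beta$ can be estimated consistently, up to sign, in polynomial time. If $\theta<\theta^*$, there is a $\delta>0$ such that $(E_1f-E_0f)^2=o\{\mathrm{var}_0(f)\}$ uniformly over polynomials of degree at most $q^\delta$.*

The lower bound concerns polynomial tests. It is not an unconditional bound for all algorithms.

## Supplementary Material

### S.1. Proofs for Sections 2 and 3

Define the entire function
$$\Psi_t(\zeta)=E\big[\kappa(\cdot,Y_t)\exp(\zeta^TZ_t-\zeta^T\zeta/2)\big],\qquad\zeta\in\mathbb C^d,$$
with values in the complexification of $\mathcal K$. For real $\zeta$ it equals $Eg_t(Z_t+\zeta,\epsilon)$. Conditioning first on $X$ and then on $Z_t$ gives, for $w$ in the complexification of $\mathcal H$,
$$E\big[\kappa(\cdot,Y_t)\exp(w-Ew^2/2)\big]=\Psi_t(T_tw).\tag{S.1}$$

**Lemma S.1.** *Under Assumption 1, $\partial_v\Psi_t\not\equiv0$ for every nonzero $v\in\mathbb R^d$.*

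*Proof.* Rotate so that $v$ is the first coordinate direction. Up to nonzero factors, the Taylor coefficients of $\Psi_t$ are the Hermite coefficients of $E[\kappa(\cdot,Y_t)\mid Z_t]$. If $\partial_v\Psi_t\equiv0$, this conditional mean equals $E[\kappa(\cdot,Y_t)\mid Z_{t2},\ldots,Z_{td}]$. Since $\kappa$ is characteristic, the two conditional laws of $Y_t$ agree almost surely. A proper subspace of $S_t$ is then sufficient for $Y_t$, a contradiction. ∎

**Proof of Proposition 1.** Sufficiency follows from Assumption 1. Let $\mathcal S$ be any sufficient subspace. Then $\mathcal S^\perp$ is independent of $(Y,\mathcal S)$, so the left side of (S.1) depends on $w$ only through its projection on $\mathcal S$. For $u\perp\mathcal S$, the function $\Psi_t$ is therefore constant along $T_tu$. Lemma S.1 gives $T_tu=0$. Hence $S_t\subseteq\mathcal S$ for all $t$. ∎

**Proof of Proposition 2.** We claim that, for either method, $u$ is invisible exactly when
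$$\Pi u=0\quad\text{and}\quad\Pi(uu')=\langle u,u'\rangle\ \text{ for all }u'.\tag{S.2}$$
These conditions are clearly sufficient. For the converse, note that $\Pi1=1$, so $\Pi$ preserves expectations.

If (3.1) vanishes, put $u'=u$ and take expectations. This gives $\Pi u=0$, and (S.2) follows. If (3.2) vanishes, integration over $\tilde Y$ gives the second condition. Putting $u'=u$ then gives $\Pi u(Y)\,\Pi u(\tilde Y)=0$, and hence the first.

The conditions (S.2) define a closed subspace $\mathcal V^\perp$. It contains $\mathcal S_{Y|X}^\perp$, because the latter is independent of $(Y,\mathcal S_{Y|X})$. By Assumption 3, it lies in the kernel of every $M_{s,t}$. Taking orthogonal complements finishes the proof. ∎

**Proof of Lemma 1.** For $s\ne t$,
$$E[\kappa(Y_s,Y_t)\mid X,\epsilon]=\langle g_s(Z_s,\epsilon),g_t(Z_t,\epsilon)\rangle_{\mathcal K}.$$
For $0<\tau<1$, put $g_t^\tau(z,e)=Eg_t(\tau z+\sqrt{1-\tau^2}\,N,e)$, where $N$ is standard normal. This function is smooth in $z$, has bounded derivatives, and has norm at most $1$. It tends to $g_t$ in $L_2$ as $\tau\to1$.

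Let $\Phi=\langle g_s^\tau(Z_s,\epsilon),g_t^\tau(Z_t,\epsilon)\rangle_{\mathcal K}$, and let $D_u$ differentiate in the direction $(T_su,T_tu)$. Two Gaussian integrations by parts give, for all $u,u'\in\mathcal H$,
$$\mathrm{cov}(\Phi,uu')=E(D_uD_{u'}\Phi).\tag{S.3}$$
The left side tends to $\langle u',M_{s,t}u\rangle$ by dominated convergence.

When $T_su=0$ and $T_tu'=0$, the right side is $(T_su')^TB^\tau T_tu$, where $B^\tau_{ij}=E\langle\partial_ig_s^\tau,\partial_jg_t^\tau\rangle_{\mathcal K}$. In case (a), $\nabla g_t^\tau\to\nabla g_t$ in $L_2$, so $B^\tau\to B(s,t)$. In case (b), we use $h_m'=\sqrt m\,h_{m-1}$ and $Eh_m(Z_s)h_l(Z_t)=\rho^m1_{\{m=l\}}$. These give $B^\tau=\sum_m m\|c_m\|^2\tau^{2m}\rho^{m-1}\to B(\rho)$. ∎

**Proof of Lemma 2.** In case (a), $v^TB(t,t)v=E\|\partial_vg_t\|^2$. This is positive for $v\ne0$ by Lemma S.1. Both $B$ and $R$ are jointly continuous and $R(t,t)=I$, so nearby pairs are linked. In case (b), $R(s,t)>0$ for nearby times. Either $R(s,t)=1$ and $Z_s=Z_t$, or $\rho B(\rho)>0$.

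For the second assertion we may assume $Z_s\ne Z_t$. Put $y=T_tu$ and $R=R(s,t)$. The image $T_s(S_t^\perp)$ is the orthogonal complement of $\{v:T_s^*v\in S_t\}$. For every $v$ in the latter set,
$$v^TRy=\langle T_s^*v,P_{S_t}u\rangle=\langle T_s^*v,u\rangle=v^TT_su=0 .$$
Hence there is a $u'\perp S_t$ with $T_su'=Ry$. Lemma 1 gives
$$0=\langle u',M_{s,t}u\rangle=y^TR^TB(s,t)y,$$
so $y=0$. ∎

We shall need the spectrum of the pair moment in case (b).

**Lemma S.2.** *Suppose Assumptions 1 and 2(b) hold and $\rho=R(s,t)\in(-1,1)$. Then $Z_s\pm Z_t$ are eigenvectors of $M_{s,t}$, with eigenvalues $(1\pm\rho)\{A(\rho)\pm B(\rho)\}$, where*
$$A(\rho)=\sum_{m\ge0}\sqrt{(m+1)(m+2)}\,\langle c_m,c_{m+2}\rangle_{\mathcal K}\,\rho^m .$$

*Proof.* By exchangeability, $\mathrm{cov}\{\kappa(Y_s,Y_t),Z_s^2-Z_t^2\}=0$. So the orthogonal vectors $u=Z_s\pm Z_t$ diagonalize $M_{s,t}$ on $S_s+S_t$. They satisfy $(T_su,T_tu)=(1\pm\rho)(1,\pm1)$. Apply (S.3) with $u'=u$, expand in Hermite polynomials, and let $\tau\to1$. This gives
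$$\langle u,M_{s,t}u\rangle=2(1\pm\rho)^2\{A(\rho)\pm B(\rho)\}.$$
Now divide by $\|u\|^2=2(1\pm\rho)$. ∎

### S.2. Proofs for Section 4

**Proof of Theorem 1.** Let
$$\mathcal N=\{u\in\mathcal S_{Y|X}:M_{s,s'}u=0\text{ for all }s\ne s'\}.$$
For $u\in\mathcal N$, the set $\{s:T_su=0\}$ is closed by continuity and open by Lemma 2. Since $J$ is connected, $T_tu=0$ at one time implies $u\perp\mathcal S_{Y|X}$, and so $u=0$. Thus each $T_t$ is injective on $\mathcal N$, and $\dim\mathcal N\le d$.

The space $\mathcal V+S_t$ is closed and lies in $\mathcal S_{Y|X}$. Any $u\in\mathcal S_{Y|X}$ orthogonal to it belongs to $\mathcal N$, by Proposition 2, and has $T_tu=0$. Hence $u=0$. ∎

**Proof of Theorem 2.** *Case 1.* Time shifts act on $\mathcal H$ by orthogonal operators $U_h$. Joint stationarity makes $\mathcal S_{Y|X}$ invariant and gives $M_{s+h,t+h}=U_hM_{s,t}U_h^*$. So $\mathcal N$ is a finite-dimensional invariant subspace.

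If $\mathcal N\ne\{0\}$, take an orthonormal basis $u_1,\ldots,u_l$. Then $\sum_i u_i^2$ is a nonconstant, shift-invariant function of $X$, contrary to ergodicity. Hence $\mathcal N=\{0\}$ and $\mathcal V=\mathcal S_{Y|X}$.

*Case 2.* By Theorem 1, it suffices to show $S_t\subseteq\mathcal V$ for one $t$. If $k=1$, every invisible $u$ satisfies $0=E[u\,c_1(Y_t)]=\|c_1\|^2T_tu$, and we are done.

If $k\ge2$, then $c_{k-1}=0$, so the coefficient of $\rho^{k-1}$ in $A\pm B$ is $\pm k\|c_k\|^2\ne0$. These two power series therefore have only countably many zeros in $(-1,1)$. Since $Z_t$ is continuous and nonconstant, the values of $R(s,t)$ fill a nondegenerate interval. By Lemma S.2, some $M_{s,t}$ has range $S_s+S_t$. Proposition 2 completes the proof. ∎

### S.3. Proofs for Section 6

**Proof of Proposition 3.** In part 1, the latest nonzero term of a vanishing sum would lie in $\mathcal H_s$ for an earlier time $s$, which is impossible.

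In part 2, let $e(u)=\inf\{s:u\in\mathcal H_s\}$. This is finite for every nonzero $u\in S_t$. By the same argument, vectors with distinct values of $e$ are linearly independent. Thus $e$ takes at most $d$ values on $S_0\setminus\{0\}$, and its values on $S_t\setminus\{0\}$ are their translates by $t$. These sets of values are disjoint unless a time difference equals a difference of two of the values on $S_0$. ∎

A nonsingular linear change of $\xi$ multiplies all the $x_j$ by a common orthogonal matrix, and the algorithm is equivariant under this operation. We may therefore assume $\mathrm{var}(\xi)=I$, and identify the span of $\xi$ with $\mathbb R^p$. Write $G=\hat\Sigma^{-1/2}$. Let $\beta_t=E(\xi Z_t^T)$, which is the matrix of $PT_t^*$.

We use an elementary perturbation bound. Suppose an operator $N$ has rank at most $l$, and $\hat P$ projects on the leading $l$ left singular vectors of $\hat N$. The next singular value of $\hat N$ is at most $\|\hat N-N\|$, so
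$$\|(I-\hat P)N\|\le2\|\hat N-N\|.\tag{S.4}$$

**Lemma S.3.** *There are absolute constants $C,c>0$ with the following property. If $0<\varepsilon\le1/2$ and $n\ge Cp/\varepsilon^2$, the event*
$$\mathcal E=\Big\{\|G-I\|\le\varepsilon,\ \max_{s<t}\|\hat M_{s,t}-PM_{s,t}P\|\le\varepsilon\Big\}$$
*has probability at least $1-2(d+1)^2e^{-cn\varepsilon^2}$. Moreover, $E(\|G-I\|^21_{\mathcal E})\le Cp/n$.*

*Proof.* Let $\chi$ be either $1$ or $\kappa(Y_s,Y_t)$. For a unit vector $b$, the variable $\chi\{(b^T\xi)^2-1\}$ has subexponential norm bounded by an absolute constant. Let $H$ be the sample mean of $\chi(\xi\xi^T-I)$. Bernstein's inequality and a $1/4$-net of the sphere [22, Chapters 2 and 4] give
$$\mathrm{pr}(\|H-EH\|>z)\le2\cdot9^p\,e^{-cn\min(z,z^2)}.$$
For $\chi=1$, this controls $\hat\Sigma-I$, hence $G-I$, and it integrates to the second assertion. For the other choices, $EH=PM_{s,t}P$ and $\hat M_{s,t}=GHG+\bar\chi(G^2-I)$, where $\bar\chi$ is the sample mean of $\chi$. Take $z$ to be a small multiple of $\varepsilon$ and use a union bound. ∎

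Write $\sigma_d$ for the $d$th singular value. The next lemma shows that a pilot with nonvanishing overlap is enough.

**Lemma S.4.** *Let $0<a\le1$. Fix $Q$ and a symmetric $G$ with $\sigma_d(Q^T\beta_t)\ge a$ and $\|G-I\|\le a/2$. Compute $\hat\Lambda_t(Q)$ from $n$ fresh observations with $x=G\xi$, and let $\hat E$ be its leading $d$-dimensional eigenspace. Then*
$$E\,\Delta(\hat E,\mathrm{ran}\,\beta_t)^2\le C\,(p/n+\|G-I\|^2),$$
*where $C$ depends only on $a$, $d$ and $\Psi_t$.*

*Proof.* Let $\gamma$ be the standard normal law on $\mathbb R^r$, and put
$$\hat N(\omega)=\frac1n\sum_j(x_j-\mathrm iQ\omega)\,e^{\mathrm i\omega^TQ^Tx_j}\,\kappa(\cdot,Y_{jt}).$$
Its $p$ components belong to the complex Hilbert space $L_2(\gamma;\mathcal K)$. Regard them as the rows of an operator $\hat N$. Integration over $\omega$ gives $\hat N\hat N^*=\hat\Lambda_t(Q)$.

Let $b=GQ\omega$ and $L=\beta_t^TGQ$. Take $w=\zeta^T\xi$ in (S.1) and differentiate at $\zeta=\mathrm ib$. This yields
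$$N(\omega):=E\big[(\xi-\mathrm ib)e^{\mathrm ib^T\xi}\kappa(\cdot,Y_t)\big]=\beta_t\,e^{-|b|^2/2}\,\nabla\Psi_t(\mathrm iL\omega).$$
Thus $NN^*=\beta_t\Omega\beta_t^T$. The matrix $\Omega$ is real, by the symmetry $\omega\mapsto-\omega$. Since $|b|\le3|\omega|/2$, it satisfies
$$v^T\Omega v\ge\int e^{-3|\omega|^2}\|\partial_v\Psi_t(\mathrm iL\omega)\|^2\,\gamma(d\omega).\tag{S.5}$$

We have $\sigma_d(L)\ge a/2$ and $\|L\|\le3/2$. In particular, $L$ maps onto $\mathbb R^d$. A nonzero entire function cannot vanish on all of $\mathrm i\mathbb R^d$, so the integral in (S.5) is positive by Lemma S.1. By Fatou's lemma, it is lower semicontinuous in $(v,L)$. It therefore has a positive minimum $\lambda$ over unit vectors $v$ and the compact set of such $L$. Consequently, $GN$ has the same range as $G\beta_t$, and $\sigma_d(GN)\ge a\sqrt\lambda/2$.

Next,
$$x-\mathrm iQ\omega=G(\xi-\mathrm ib)+\mathrm i(G^2-I)Q\omega .$$
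Hence, in Hilbert–Schmidt norm,
$$\|E\hat N-GN\|_{\mathrm{HS}}^2\le r\|G^2-I\|^2,\qquad E\|\hat N-E\hat N\|_{\mathrm{HS}}^2\le\frac{\mathrm{tr}(G^2)+r}{n}\le\frac{4p}n .$$
By (S.4),
$$\Delta(\hat E,\mathrm{ran}\,G\beta_t)\le2\|\hat N-GN\|/\sigma_d(GN).$$
Finally, $\Delta(GS,S)\le\|G-I\|$ for every subspace $S$. Combining these bounds proves the lemma. ∎

**Proof of Theorem 3.** All constants below depend only on the quantities named in the theorem. Since $\Delta\le1$, we may assume that $p/n$ and $\eta$ are smaller than any fixed such constant.

*One time is visible.* Let $\mathcal N_{\mathcal T}$ be the common kernel of the $M_{s,t}$, $s,t\in\mathcal T$, within $\bigoplus_{t\in\mathcal T}S_t$. By Lemma 2, each $T_t$ is injective on it, so $\dim\mathcal N_{\mathcal T}\le d$. The $d+1$ spaces $S_t$ are linearly independent. Hence one of them, say $S_{t_*}$, meets $\mathcal N_{\mathcal T}$ only at zero.

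Let $\mathbf M$ be the row of operators $(M_{s,t})_{s<t}$. It has rank at most $r$, and
$$\sigma:=\min\{\|\mathbf M^*u\|:u\in S_{t_*},\ \|u\|=1\}>0 .$$
Linked pairs have invertible $R(s,t)$, so the constants
$$a_1=\frac{\sigma}{2\|\mathbf M\|},\qquad a_2=\frac12\min_{t\in\mathcal T}\sigma_d\{R(t_*,t)\}$$
are positive.

*Step 1.* Since $\mathrm{ran}(M_{s,t})\subseteq S_s\oplus S_t$, we have $\|M_{s,t}-PM_{s,t}P\|\le C\eta$. Let $\hat{\mathbf M}$ be the row of the $\hat M_{s,t}$. Choose a constant $\varepsilon\le\min(a_1,a_2)/2$ so small that $\|\hat{\mathbf M}-\mathbf M\|\le\sigma/4$ on $\mathcal E$. For a unit vector $u=T_{t_*}^*v$, (S.4) then gives
$$\sigma\le\|\mathbf M^*u\|\le\|\mathbf M\|\,|Q_1^T\beta_{t_*}v|+\sigma/2 .$$
Thus $\sigma_d(Q_1^T\beta_{t_*})\ge a_1$ on $\mathcal E$. Also $\mathrm{pr}(\mathcal E^c)\le Ce^{-cn}\le C'p/n$.

*Step 2.* Condition on the first part of the sample and apply Lemma S.4 at $t_*$. Note that $\Delta(\mathrm{ran}\,\beta_t,S_t)\le\eta$. By Markov's inequality and Lemma S.3, the resulting eigenspace $\hat E$ satisfies $\Delta(\hat E,S_{t_*})\le a_2$ outside an event of probability $Cp/n$.

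When it does, every unit $u\in S_t$, $t\in\mathcal T$, satisfies
$$\|P_{\hat E}u\|\ge\|P_{S_{t_*}}u\|-a_2\ge a_2 .$$
Since $\hat E\subseteq\mathrm{ran}\,Q_2$, we obtain $\sigma_d(Q_2^T\beta_t)\ge a_2$ for all $t\in\mathcal T$.

*Step 3.* Condition on the first two parts and apply Lemma S.4 again, obtaining eigenspaces $\hat E_t$. In our coordinates $\hat S_t=G\hat E_t$, so
$$\Delta(\hat S_t,S_t)\le\|G-I\|+\Delta(\hat E_t,\mathrm{ran}\,\beta_t)+\eta .$$
Square this, take expectations on the good event, and add the failure probabilities. ∎

### S.4. Proofs for Section 7

**Proof of Theorem 4.** Write $M=M_{s,t}$, with the eigenvalues $\mu_\pm$ given by Lemma S.2. Since $\max|A\pm B|\ge|B|$, we have $\|M\|\ge(1-\rho_0)|B(\rho)|$. Moreover,
$$\sigma^2:=\|MZ_s\|^2=\|MZ_t\|^2=\frac{1+\rho}2\mu_+^2+\frac{1-\rho}2\mu_-^2\ge\frac{1-\rho_0}2\|M\|^2 .$$

Put $a=\{(1-\rho_0)/8\}^{1/2}$. Because $\|M\|\le\sqrt2$, we can choose $\varepsilon=c(\rho_0)|B(\rho)|$ with $\varepsilon\le\min(\sigma/4,a/2)$. Lemma S.3 applies when $n\ge C_0p/B(\rho)^2$, and gives $\mathrm{pr}(\mathcal E^c)\le8e^{-c_0nB(\rho)^2}$.

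On $\mathcal E$, Step 1 of the preceding proof gives overlap at least $a$ at *both* times. By Lemma S.4 and Markov's inequality, both eigenspaces in Step 2 are within $1/2$ of their targets, outside a further event of probability $Cp/n$. Then $Q_2$ also has overlap at least $a$ at both times. Step 3 completes the proof. ∎

**Proof of Theorem 5.** Let $\mathcal R$ be the $m\times m$ correlation matrix of the observation times. Stack the values of $X$ at these times as rows, and multiply by $\mathcal R^{-1/2}$. The result is a standard Gaussian $m\times q$ matrix $\mathbf W$.

Under both hypotheses, the part of the predictor orthogonal to $\mathbf W$ is independent of $(\mathbf W,Y)$. Integrating it out preserves both means of $f$, and increases neither its degree nor its null variance. So we may assume that $f$ depends on the predictors only through the matrices $\mathbf W_j$.

*Reduction to inverse moments.* This step is the standard low-degree calculation, as in [8, 15]. For a multi-index $\nu$, let $\zeta_\nu(Y)=E[h_\nu(\mathbf W\beta)\mid Y]$, and put $\lambda_l=\sum_{|\nu|=l}E\zeta_\nu^2$. Then $\lambda_0=1$ and $\lambda_l\le m^l$. Since the link is even, $\lambda_l=0$ for odd $l$.

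Hermite expansion gives $E_1f=E_0(fL)$, where $L$ is the part of degree at most $D$ of
$$E_\beta\prod_{j=1}^n\sum_\nu\zeta_\nu(Y_j)\,h_\nu(\mathbf W_j\beta).$$
We have $E_0L=1$ and
$$E_0\,h_\nu(\mathbf W\beta)h_{\nu'}(\mathbf W\beta')=(\beta^T\beta')^{|\nu|}1_{\{\nu=\nu'\}}.$$
For independent uniform $\beta,\beta'$ and $l\le D$, we also have $0\le E(\beta^T\beta')^l\le x^l$, where $x=(D/q)^{1/2}$. Therefore
$$E_0L^2\le\Big(\sum_l\lambda_lx^l\Big)^n\le\exp\Big(n\sum_{l\ge2}\lambda_lx^l\Big).\tag{S.6}$$

*Bound on the low-order moments.* We claim that
$$\lambda_l\le C\rho^{2k-l},\qquad1\le l<k.\tag{S.7}$$
Let $Z\sim N(0,\mathcal R)$ be the vector of indices, with density $\varphi_{\mathcal R}$. Let $E^\circ$ refer to the model with the same link and $Z\sim N(0,I)$. Expand
$$\ell=\varphi_{\mathcal R}/\varphi_I=\sum_\mu\ell_\mu h_\mu .$$

The Hermite polynomials of degree $l$ in $\mathbf W\beta=\mathcal R^{-1/2}Z$ are linear combinations, with bounded coefficients, of the functions $H_\nu=(-1)^l\partial^\nu\varphi_{\mathcal R}/\varphi_{\mathcal R}$ with $|\nu|=l$. It thus suffices to bound
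$$E\{E(H_\nu\mid Y)^2\}=E^\circ\Big[\frac{E^\circ(H_\nu\ell\mid Y)^2}{E^\circ(\ell\mid Y)}\Big].\tag{S.8}$$
Integration by parts gives
$$H_\nu\ell=\sum_\mu\ell_\mu\sqrt{(\mu+\nu)!/\mu!}\;h_{\mu+\nu}.\tag{S.9}$$

By independence across times, $E^\circ(h_{\mu+\nu}\mid Y)=0$ unless every nonzero entry of $\mu+\nu$ is at least $k$. Suppose this holds and $|\mu+\nu|<2k$. Then $\mu+\nu$ has exactly one nonzero entry. Since $l<k$, so does $\mu$. But then $\ell_\mu=Eh_\mu(Z)=0$, because each coordinate of $Z$ is standard normal. Hence, in (S.8), we may replace $H_\nu\ell$ by the part $\Theta$ of (S.9) of degree at least $2k$.

If $\rho=0$, then $\Theta=0$. Otherwise write $\mathcal R=I+\tau^2\Gamma$, where $\tau^2=4m\rho\le1/4$ and $\|\Gamma\|\le1/4$. The generating function
$$\sum_\mu\ell_\mu z^\mu/\sqrt{\mu!}=\exp(\tau^2z^T\Gamma z/2)$$
shows that $\tau^{-|\mu|}\ell_\mu$ are the Hermite coefficients of $\varphi_{I+\Gamma}/\varphi_I$. That function has squared norm $\det(I-\Gamma^2)^{-1/2}\le C$. So the part of (S.9) of degree $j$ has $L_2$-norm at most $Cj^{l/2}\tau^{j-l}$ under $E^\circ$.

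By hypercontractivity [14, Chapter 5], the $L_4$-norm of a Gaussian polynomial of degree $j$ is at most $3^{j/2}$ times its $L_2$-norm. Since $\sqrt3\,\tau\le\sqrt3/2<1$,
$$\|\Theta\|_4\le C\sum_{j\ge2k}3^{j/2}j^{l/2}\tau^{j-l}\le C'\tau^{2k-l}.$$
Also $E^\circ\ell^{-2}\le C$, because $\|\mathcal R-I\|\le1/16$. By the Cauchy–Schwarz and Jensen inequalities, (S.8) is at most $\|\Theta\|_4^2\|\ell^{-1}\|_2\le C\rho^{2k-l}$. This proves (S.7).

*Conclusion.* Since $mx\le1/2$, the terms with $l\ge k$ in (S.6) sum to at most $Cx^k$. For $2\le l<k$, the quantity $\rho^{2k-l}x^l$ is at most $\rho^{2k-2}x^2$ if $x\le\rho$, and at most $x^k$ otherwise. The theorem now follows from
$$(E_1f-E_0f)^2\le\mathrm{var}_0(f)\,(E_0L^2-1).\qquad∎$$

**Proof of Corollary 1.** If $\theta>1+2\alpha(k-1)$, apply Theorem 4 to a pair of times with correlation $\rho$, taking $\xi=(X(s),X(t))$ and $p=2q$.

If $\theta>k/2$, use one time point. For a fixed link with generative exponent $k\ge2$, Damian et al. [8] give a polynomial-time estimator that is consistent up to sign when $n/q^{k/2}\to\infty$.

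If $\theta<\theta^*$, the quantity in braces in Theorem 5 tends to zero for $D\le q^\delta$ and sufficiently small $\delta>0$. ∎
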